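# A Short Convergence Proof for Merit Function Direct Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the global convergence theorem of Gratton and Vicente for their merit function direct-search method. The algorithm is left unchanged and no hypothesis is added to that theorem, which concerns runs that enter restoration finitely many times. If the objective is bounded below, such a run has a refining subsequence. Under local Lipschitz, hypertangency, and density assumptions, a limit of this subsequence that satisfies the unrelaxable constraints is Clarke stationary, for the original problem when it is feasible and for the constraint violation otherwise.

The proof starts from the fact that the penalty parameter update never affects a decision of the algorithm. The classical limit argument of direct search can then be applied to one fixed merit function, whether or not the run ends in restoration. For runs with infinitely many restorations and convergent iterates, the same argument gives the original directional result without the assumption that the step size is never increased.

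**Keywords:** Direct search, derivative-free optimization, merit function, restoration, Clarke stationarity, global convergence.

## 1 Introduction

We are concerned with the derivative-free solution of

$$\begin{array}{ll} \min & f(x) \\ \text{s.t.} & x \in \Omega = \Omega_r \cap \Omega_{nr}, \end{array} \tag{1}$$

where $\Omega_r=\{x : c_i(x)\le 0,\ i\in\mathcal I\}$ collects finitely many constraints that the iterates may violate, and $\Omega_{nr}\subseteq\mathbb R^n$ is a set that they may never leave. Infeasibility is measured, and weighed against the objective, by

$$g(x)=\sum_{i\in\mathcal I}\max(c_i(x),0), \qquad M(x;\mu)=f(x)+\mu g(x).$$

When all constraints are unrelaxable, there is a standard way to analyze direct search. One finds unsuccessful iterations whose step sizes tend to zero, and passes to the limit in the inequalities that record their failure. This argument is due to Audet and Dennis [2, 3]. For its use with sufficient decrease, see Vicente and Custódio [12] and, in the smooth case, Kolda, Lewis, and Torczon [11]. Relaxable constraints have been added by means of a progressive barrier [4] (see [5] for a recent mesh-free version) and of penalty or interior point terms [1, 8]. In particular, Fasano, Liuzzi, Lucidi, and Rinaldi [8] analyze a line-search method by first proving stationarity for an exact penalty function and then transferring it to the constrained problem. We borrow this order of reasoning.

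Gratton and Vicente [9] proposed a method that combines a merit function, a penalty parameter depending on the trial point, and a restoration phase. Their main result is formed by [9, Theorems 4.2 and 4.4], together with the existence of refining subsequences [9, Corollary 3.1]. (We follow the numbering of the version dated May 2, 2014.) Their proof distinguishes cases according to the value of the penalty parameter, first in the step size analysis and again in the optimality analysis. Runs that end in restoration are treated separately.

A referee's remark recorded in [9, Section 9] is that the parameter could be frozen without harming the theory. The closest later analysis known to us is that of Diouane [7], for an evolution strategy whose parameter is fixed by design. It retains the separate estimates for $f$ and $g$ and the separate treatment of restoration, and it refers to [9] for the density argument.

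The proof given here applies to the algorithm of [9] as originally stated, and it has three steps.

1. The algorithm makes the same decisions as its version with the parameter frozen at $\bar\mu$. This removes all cases on the parameter.
2. A failed poll therefore fails to decrease $M(\cdot\,;\bar\mu)$ sufficiently, in either phase, unless it ends a restoration. This removes the separate analysis of runs that end in restoration.
3. The classical limit argument, applied to $M(\cdot\,;\bar\mu)$ as a single function, gives $f^\circ+\bar\mu g^\circ\ge0$ along refining directions. This replaces the separate estimates for $f$ and $g$.

Section 2 recalls the algorithm and carries out the first two steps. Section 3 produces a refining subsequence, and Section 4 proves the feasibility and optimality results. Infinitely many restorations are the subject of Section 5, and Section 6 matches our statements with those of [9]. Appendix A contains the non-smooth calculus. No result of [9] is used, and the only imported result is a textbook description of the Clarke tangent cone.

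## 2 The algorithm and its penalty parameter

The data are $x_0\in\Omega_{nr}$, constants $\alpha_0,\bar\mu>0$, $C>1$, $0<\beta_1\le\beta_2<1$, $\gamma\ge1$, and a positive non-decreasing function $\rho$ with $\rho(\alpha)/\alpha\to0$ as $\alpha\downarrow0$. We abbreviate

$$\rho_k=\rho(\alpha_k), \qquad M=f+\bar\mu g.$$

Given the iterate $x_k$ and the step size $\alpha_k$, a trial point $y\in\Omega_{nr}$ is submitted to the violation test

$$g(y)<g(x_k)-\rho_k \quad\text{and}\quad g(x_k)>C\rho_k \tag{2}$$

and to the merit test

$$M(y;\mu_k)<M(x_k;\mu_k)-\rho_k, \qquad \mu_k=\max\left\{\bar\mu,\frac{f(y)-f(x_k)}{C\rho_k}\right\}. \tag{3}$$

The point $y$ is *successful* if it satisfies (2) or (3). It is a *Restoration identifier* if it satisfies (2) and $M(y)\ge M(x_k)$.

**Algorithm 2.1 (Gratton and Vicente [9, Algorithms 2.1 and 2.2])**

Start in Main mode. **For** $k=0,1,2,\ldots$

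1. **Trial points.** Examine first a finite, possibly empty, set of search points in $\Omega_{nr}$. If none is accepted, examine the poll points $x_k+\alpha_kd$, $d\in D_k$. Here $D_k$ is a finite set of unit vectors, from which those leading outside $\Omega_{nr}$ have been deleted. Each of the two sets is handled as follows.
   - *Main mode.* If the set contains a Restoration identifier, switch to Restoration mode and restart iteration $k$. Otherwise accept a successful point, if there is one.
   - *Restoration mode.* Accept a point satisfying (2), if there is one.
2. **Update.** If a point was accepted, it becomes $x_{k+1}$, the iteration is *successful*, and $\alpha_{k+1}\in[\alpha_k,\gamma\alpha_k]$. Otherwise the iteration is *unsuccessful*, $x_{k+1}=x_k$, and $\alpha_{k+1}\in[\beta_1\alpha_k,\beta_2\alpha_k]$.
3. **Exit.** If an unsuccessful Restoration iteration has a poll point $y$ with $M(y)<M(x_k)$, return to Main mode for iteration $k+1$. Such an iteration is called an *exit*.

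An iteration is named after the mode in which it is completed. If Restoration is entered finitely many times, then there are finitely many exits and the mode is eventually constant.

We begin by eliminating $\mu_k$. The computation below sharpens one found inside the proof of [9, Theorem 3.1]. That proof shows that a value $\mu_k>\bar\mu$ never causes an acceptance, and we also need that it never prevents one.

**Lemma 2.1** *A trial point $y$ is successful if and only if it satisfies (2) or*

$$M(y)<M(x_k)-\rho_k. \tag{4}$$

**Proof.** We may suppose that (2) fails and that $\mu_k>\bar\mu$. Since $C>1$ and $g\ge0$, the failure of either half of (2) gives $g(x_k)-g(y)\le C\rho_k$. Also $f(y)-f(x_k)=\mu_kC\rho_k$. Hence, for both $\mu=\bar\mu$ and $\mu=\mu_k$,

$$M(y;\mu)-M(x_k;\mu)\;\ge\;(\mu_k-\mu)C\rho_k\;\ge\;0,$$

so (3) and (4) are both false. $\square$

Two properties can now be read off the algorithm.

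- **(P1)** *A successful Main iteration decreases $M$.* Indeed, the accepted point either satisfies (4), or satisfies (2) without being a Restoration identifier.
- **(P2)** *At an unsuccessful iteration that is not an exit, every poll point $y$ satisfies $M(y)\ge M(x_k)-\rho_k$.* In Main mode this is the failure of (4). In Restoration mode it follows from the failure of the exit test.

## 3 Behavior of the step size

A *refining subsequence* [2] is an infinite set $K$ of unsuccessful iterations, in either mode, along which $\alpha_k\to0$.

**Theorem 3.1** *Suppose that $f$ is bounded below on $\Omega_{nr}$ and that the run has finitely many entries into Restoration. Then a refining subsequence exists, and in particular $\liminf_{k\to\infty}\alpha_k=0$.*

**Proof.** Otherwise the step sizes of the unsuccessful iterations have a lower bound $a>0$, and so $\alpha_k\ge\bar\alpha=\min\{\alpha_0,\beta_1a\}$ for every $k$.

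All but finitely many accepted points satisfy (2). If the run ends in Restoration mode, this is the acceptance rule. If it ends in Main mode, then $M(x_k)$ is bounded below and, by (P1), eventually non-increasing. It can thus drop by more than $\rho(\bar\alpha)$ only finitely often, and Lemma 2.1 gives the claim.

From some index on, therefore, each iteration either leaves $x_k$ in place or lowers $g\ge0$ by more than $\rho(\bar\alpha)$. So there are finitely many successful iterations. This forces $\alpha_k\to0$, a contradiction. $\square$

If the iterates are bounded, $K$ can be thinned so that $\{x_k\}_{k\in K}$ converges. Its limit belongs to $\Omega_{nr}$ whenever this set is closed.

## 4 Convergence along refining subsequences

Given $x_*\in\Omega_{nr}$, write $T^H$ and $T^{Cl}$ for the hypertangent and Clarke tangent cones to $\Omega_{nr}$ at $x_*$, and $S$ for the unit sphere. As in [9], **the cone $T^H$ is assumed nonempty** in all that follows. For $h$ Lipschitz continuous near $x_*$ and $d\in T^H$, the Clarke–Jahn derivative is

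$$h^\circ(x_*;d)=\limsup_{\substack{x\to x_*,\ x\in\Omega_{nr}\\ t\downarrow0}}\frac{h(x+td)-h(x)}{t}.$$

It extends to a continuous, positively homogeneous, and subadditive function of the direction on $T^{Cl}$ (see Appendix A).

The following is the classical limit argument [3, 12].

**Lemma 4.1** *Let $h$ be Lipschitz continuous near $x_*\in\Omega_{nr}$. Suppose that, along a subsequence, $x_k\to x_*$, $\alpha_k\to0$, $d_k\to d\in T^H$, and*

$$h(x_k+\alpha_kd_k)\;\ge\;h(x_k)-\rho_k.$$

*Then $h^\circ(x_*;d)\ge0$.*

**Proof.** Let $\ell$ be a Lipschitz constant. For large $k$ in the subsequence, $x_k+\alpha_kd$ and $x_k+\alpha_kd_k$ lie in $\Omega_{nr}$ by hypertangency, and

$$\frac{h(x_k+\alpha_kd)-h(x_k)}{\alpha_k}\;\ge\;-\frac{\rho_k}{\alpha_k}-\ell\,\|d_k-d\|.$$

The right-hand side tends to zero. $\square$

Now let $K$ be a refining subsequence with limit $x_*$, meaning that $x_k\to x_*$ along $K$. A *refining direction* is a vector in $T^H$ that is the limit of directions $d_k\in D_k$ along some subsequence of $K$. Let $R\subseteq T^{Cl}$ be the closure of the set formed by the origin and the positive multiples of the refining directions. By continuity and homogeneity, a derivative $h^\circ(x_*;\cdot)$ that is non-negative at all refining directions is non-negative on $R$.

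### 4.1 Feasibility results

The first result follows by taking $h=g$. It needs no assumption on the number of restorations.

**Theorem 4.1** *Let $K$ be a refining subsequence with limit $x_*\in\Omega_{nr}$, and let $g$ be Lipschitz continuous near $x_*$. Then either $g(x_*)=0$, so that $x_*\in\Omega$, or*

$$g^\circ(x_*;v)\ge0\qquad\forall v\in R.$$

*In the second case, if the refining directions are dense in $T^{Cl}\cap S$, then the inequality holds on all of $T^{Cl}$. That is, $x_*$ is Clarke stationary for the minimization of $g$ over $\Omega_{nr}$.*

**Proof.** If $g(x_*)>0$, then $g(x_k)>C\rho_k$ for large $k\in K$. At these iterations (2) fails at every poll point $y$, so $g(y)\ge g(x_k)-\rho_k$. Apply Lemma 4.1 with $h=g$. Under the density assumption, $R=T^{Cl}$. $\square$

### 4.2 Optimality results

The second result follows by taking $h=M$. Put

$$L=\{v\in T^{Cl} : g^\circ(x_*;v)\le0\}.$$

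Following [9], a point $x_*\in\Omega$ is *stationary for (1)* if $f^\circ(x_*;v)\ge0$ for all $v\in L$.

**Theorem 4.2** *Suppose that the run has finitely many entries into Restoration. Let $K$ be a refining subsequence with limit $x_*\in\Omega_{nr}$, and let $f$ and $g$ be Lipschitz continuous near $x_*$. Then*

$$f^\circ(x_*;v)+\bar\mu\,g^\circ(x_*;v)\;\ge\;0\qquad\forall v\in R. \tag{5}$$

*In particular, $f^\circ(x_*;d)\ge0$ for every refining direction $d$ with $g^\circ(x_*;d)\le0$.*

*If moreover $x_*\in\Omega$, $T^H\cap L\neq\emptyset$, and the refining directions are dense in $T^H\cap L\cap S$, then $x_*$ is stationary for (1).*

**Proof.** There are finitely many exits, so (P2) applies to all large $k\in K$. Lemma 4.1 with $h=M$ gives $M^\circ(x_*;\cdot)\ge0$ on $R$. Since $M^\circ\le f^\circ+\bar\mu g^\circ$ (Appendix A), we obtain (5).

For the last assertion it suffices, by (5), to show that $L\subseteq R$. The density assumption gives $T^H\cap L\subseteq R$. Fix $w\in T^H\cap L$ and let $v\in L$. For $t>0$, the vector $v+tw$ lies in $T^H$ by (6) below, and in $L$ by the subadditivity and homogeneity of $g^\circ(x_*;\cdot)$. Thus $v+tw\in R$, and letting $t\downarrow0$ gives $v\in R$. $\square$

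This completes the proof of the main result of [9]. It covers at the same time the runs that enter Restoration and never leave it.

## 5 Infinitely many restorations

For the remaining runs, [9, Theorem 6.1] assumes that the iterates converge and that the step size is never increased. The second assumption turns out to be unnecessary. Lemma 4.1 is now used with $h=f$.

**Theorem 5.1** *Suppose that the run has infinitely many entries into Restoration, that $x_k\to x_*\in\Omega_{nr}$, and that $f$ and $g$ are Lipschitz continuous near $x_*$. Then $\alpha_k\to0$, and the following hold for $d\in T^H$.*

*(i) If $d$ is a limit point of poll directions used at exits, then $g(x_*)=0$ or $g^\circ(x_*;d)\ge0$.*

*(ii) If $d$ is a limit point of poll directions $d_k$ for which $x_k+\alpha_kd_k$ is a Restoration identifier, then $f^\circ(x_*;d)\ge0$.*

**Proof.** Fix $\epsilon>0$. By Lemma 2.1, a successful iteration with $\alpha_k\ge\epsilon$ lowers $g$ or $M$ by more than $\rho(\epsilon)$. This is impossible for large $k$, because $g(x_k)$ and $M(x_k)$ converge. Hence eventually $\alpha_{k+1}\le\max\{\beta_2\alpha_k,\gamma\epsilon\}$, which gives $\limsup_k\alpha_k\le\gamma\epsilon$. So $\alpha_k\to0$.

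The exits therefore form a refining subsequence, and (i) follows from Theorem 4.1. A Restoration identifier $y$ satisfies $g(y)<g(x_k)$ and $M(y)\ge M(x_k)$, hence $f(y)>f(x_k)$. Lemma 4.1 with $h=f$ gives (ii). $\square$

In [9, Theorem 6.1], search steps are excluded from Main mode, so that every entry is caused by a poll direction, and $d$ is taken to satisfy the hypotheses of both (i) and (ii). The conclusion of (ii) is obtained there under the further condition $g^\circ(x_*;d)\le0$.

One difference goes the other way. That theorem lists $x_*\in\Omega_{nr}$ among its conclusions, while we assume it. The membership is automatic when $\Omega_{nr}$ is closed. It is also presupposed by the proof in [9], which takes $d$ in the hypertangent cone at $x_*$, a cone defined there only at points of $\Omega_{nr}$.

## 6 Concluding remarks

The results of Sections 3–6 of [9] are recovered as follows.

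| Result of [9] | Obtained from |
|---|---|
| Theorem 3.1, Corollary 3.1, Theorem 5.1(i) | Theorem 3.1 |
| Theorems 4.1, 4.2, and 5.1(ii) | Theorem 4.1 |
| Theorems 4.3, 4.4, and 5.1(iii) | Theorem 4.2 |
| Theorem 6.1 (with $x_*\in\Omega_{nr}$ understood) | Theorem 5.1 |

In [9, Theorem 4.2], density is required of the refining directions of a subsequence of $K$, which implies our hypothesis. In [9, Theorem 4.4], the set $T^H\cap L$ is required to have interior points, whereas we only need it to be nonempty.

The proof also identifies what the method computes. Under the assumptions that give (5), if the refining directions are dense in $T^{Cl}\cap S$, then $M^\circ(x_*;\cdot)\ge0$ on $T^{Cl}$. The limit point is then Clarke stationary for $f+\bar\mu g$ over $\Omega_{nr}$, whether it is feasible or not. By Lemma 2.1, the threshold $\bar\mu$ is the only penalty value that influences the run.

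## A Tangent cones and generalized derivatives

Let $x_*\in\Omega_{nr}$. A vector $d$ belongs to $T^H$ if $x+tw\in\Omega_{nr}$ for all $x\in\Omega_{nr}$ near $x_*$, all $w$ near $d$, and all small $t>0$. A vector $v$ belongs to $T^{Cl}$ if, whenever $y_j\to x_*$ in $\Omega_{nr}$ and $t_j\downarrow0$, there are $v_j\to v$ with $y_j+t_jv_j\in\Omega_{nr}$.

We use the following standard result [6, Section 2.4, in particular Theorem 2.4.8]: *$T^{Cl}$ is a closed convex cone, and if $T^H$ is nonempty then $T^H$ is the interior of $T^{Cl}$.* By convexity, $T^{Cl}$ is then the closure of $T^H$, and

$$T^{Cl}+T^H\subseteq T^H. \tag{6}$$

The properties of the Clarke–Jahn derivative used above are also standard [3, 6, 10], and we verify them for completeness. Let $h$ have Lipschitz constant $\ell$ near $x_*$, and put $q_h(x,t,d)=[h(x+td)-h(x)]/t$. Take $d,e\in T^H$ and $s>0$. For $x\in\Omega_{nr}$ near $x_*$ and small $t>0$, all the points involved below lie in $\Omega_{nr}$, and

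$$\begin{aligned}
&|q_h(x,t,d)|\le\ell\|d\|, && |q_h(x,t,d)-q_h(x,t,e)|\le\ell\|d-e\|,\\
&q_h(x,t,sd)=s\,q_h(x,st,d), && q_h(x,t,d+e)=q_h(x,t,d)+q_h(x+td,t,e).
\end{aligned}$$

Taking upper limits shows that $h^\circ(x_*;\cdot)$ is finite, Lipschitz continuous, positively homogeneous, and subadditive on $T^H$. Likewise, $q_M=q_f+\bar\mu q_g$ gives $M^\circ\le f^\circ+\bar\mu g^\circ$ on $T^H$. As in [3, 9], the derivative is defined on $T^{Cl}$ as the unique continuous extension from $T^H$, and this extension inherits all of these properties.

## References

[1] C. Audet, A. Brilli, Y. Diouane, S. Le Digabel, E. J. Silva, and C. Tribes. A penalty-interior point method combined with MADS for equality and inequality constrained optimization. arXiv:2601.20811, 2026.

[2] C. Audet and J. E. Dennis Jr. Analysis of generalized pattern searches. *SIAM J. Optim.*, 13:889–903, 2002.

[3] C. Audet and J. E. Dennis Jr. Mesh adaptive direct search algorithms for constrained optimization. *SIAM J. Optim.*, 17:188–217, 2006.

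[4] C. Audet and J. E. Dennis Jr. A progressive barrier for derivative-free nonlinear programming. *SIAM J. Optim.*, 20:445–472, 2009.

[5] C. Audet, T. Denorme, Y. Diouane, S. Le Digabel, and C. Tribes. Adaptive direct search algorithms with relaxable and quantifiable constraints. arXiv:2607.05183, 2026.

[6] F. H. Clarke. *Optimization and Nonsmooth Analysis.* John Wiley & Sons, New York, 1983.

[7] Y. Diouane. A merit function approach for evolution strategies. arXiv:1804.11111, 2018.

[8] G. Fasano, G. Liuzzi, S. Lucidi, and F. Rinaldi. A linesearch-based derivative-free approach for nonsmooth constrained optimization. *SIAM J. Optim.*, 24:959–992, 2014.

[9] S. Gratton and L. N. Vicente. A merit function approach for direct search. *SIAM J. Optim.*, 24:1980–1998, 2014.

[10] J. Jahn. *Introduction to the Theory of Nonlinear Optimization.* Springer-Verlag, Berlin, 1996.

[11] T. G. Kolda, R. M. Lewis, and V. Torczon. Optimization by direct search: New perspectives on some classical and modern methods. *SIAM Rev.*, 45:385–482, 2003.

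[12] L. N. Vicente and A. L. Custódio. Analysis of direct searches for discontinuous functions. *Math. Program.*, 133:299–325, 2012.
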